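# The Limits of Subdominants: Approximability of $l_\infty$-Fitting under Local Conditions

Claude

*Autonomous unpublished manuscript*

Fix a finite family $\Gamma$ of closed cones, each invariant under adding a constant to all coordinates. We seek an $l_\infty$-nearest vector to given data among the vectors whose prescribed subtuples lie in prescribed cones of $\Gamma$; the subtuples are part of the input. If all the cones are convex, this is a convex program. If all are closed under joins, or all under meets, the subdominant method of Chepoi and Fichet (2000) applies. We classify the approximability of all remaining families. If the cones depend only on the order of the coordinates and pass a finite Boolean test, the problem has a constant-factor approximation algorithm but is NP-hard within some factor greater than 1. Otherwise it is NP-hard within every constant factor, and, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, it cannot be approximated in polynomial time within some fixed power of the dimension. These results need no regularity of the cones beyond closedness, and no particular cone has to belong to $\Gamma$. We also show that if $\Gamma$ contains the order relation and a nonconvex cone, then $l_p$-fitting is NP-hard for every finite $p\ge1$.

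## 1. INTRODUCTION

Many models of data analysis are described by a condition on a few values, repeated over many groups of values. Isotonic functions are defined by an inequality between two values, ultrametrics by an inequality among three, and tree metrics by an inequality among six. None of these inequalities depends on the origin or the unit of measurement. To fit such a model to a data vector $\mathbf u$ is to find a nearest point of the set $K$ of vectors that obey all the conditions.

Chepoi and Fichet (2000) found a general reason why this can be easy in the $l_\infty$-norm even when $K$ is not convex. Suppose that $K$ is closed under joins and under the addition of constants. Then $K$ has a greatest element $\mathbf u_*$ below $\mathbf u$, the *subdominant*, and $\mathbf u_*+\frac12\|\mathbf u-\mathbf u_*\|\mathbf 1$ is a best approximation. This explains the tractability of ultrametric fitting (Farach, Kannan, and Warnow, 1995). Ardila (2004) and Bernstein (2020) carried the method over to matroids.

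Other models have been studied one at a time. Fitting a tree metric is NP-hard but possible within a factor 3 (Agarwala *et al.*, 1999). Fitting a Robinson dissimilarity is NP-hard (Chepoi, Fichet, and Seston, 2009) but possible within a factor 16 (Chepoi and Seston, 2011). Two general questions arise. Is there a kind of local condition, besides the convex ones and those with subdominants or their duals, which can always be fitted exactly? And which local conditions can always be fitted within a constant factor?

The closest general results come from constraint satisfaction. Bodirsky, Jonsson, and von Oertzen (2012) and Jonsson and Thapper (2016) classified the semilinear constraint languages that contain addition. Bodirsky and Mamino (2018) placed translation-invariant join-closed semilinear constraints in $\mathrm{NP}\cap\mathrm{coNP}$. They also showed that adding a relation that is not join-closed to the class of all join-closed semilinear relations gives an NP-hard problem. Bodirsky and Kára (2010) classified purely ordinal conditions in the absence of numerical data. All these results concern exact solvability. Our systems are always solvable, by constant vectors, and the difficulty lies in the distance to the data.

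In this paper we answer both questions for every finite family of closed conditions that do not depend on origin and unit. The answer to the first is negative, unless $\mathrm P=\mathrm{NP}$. The second produces exactly one further class. Beyond that class the attainable ratio jumps to at least a power of the dimension, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Throughout, the input decides on which tuples the conditions are imposed. Our lower bounds therefore do not apply to one fixed arrangement of conditions, such as the one defining tree metrics.

## 2. GENERAL RESULTS

We write $\|\cdot\|$ for the $l_\infty$-norm and $\mathbf 1$ for $(1,\dots,1)$. Order, join, and meet of vectors are taken coordinatewise. A *local cone* of arity $d$ is a nonempty closed set $R\subseteq\mathbb R^d$ such that
$$\alpha R+\beta\mathbf 1\subseteq R\qquad\text{for all }\alpha\ge0,\ \beta\in\mathbb R .$$
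It need not be convex. Let $\Gamma$ be a finite family of local cones of arity at most $k$. A *$\Gamma$-model* is a set $K\subseteq\mathbb R^n$ given by a list of *constraints* $(x_{v_1},\dots,x_{v_d})\in R$ with $R\in\Gamma$. Indices may be repeated. Put $\delta(\mathbf u,K)=\min\{\|\mathbf u-\mathbf x\|:\mathbf x\in K\}$. For fixed $\Gamma$ we study the problem

$(P_\Gamma)$ given a $\Gamma$-model $K$ and $\mathbf u\in\mathbb Q^n$, find $\mathbf x\in K$ with $\|\mathbf u-\mathbf x\|=\delta(\mathbf u,K)$.

The problem is *NP-hard within the factor $c$* if, given also $\varepsilon>0$, it is NP-hard to distinguish $\delta(\mathbf u,K)\le\varepsilon$ from $\delta(\mathbf u,K)>c\varepsilon$. Thus our lower bounds apply even to estimating the optimal error.

We call $\Gamma$ *convex*, *join-closed*, or *meet-closed* if all its members have that property. It is *polyhedral* if each member is a finite union of rational polyhedral cones. It is *ordinal* if each member is mapped into itself by every nondecreasing function $\mathbb R\to\mathbb R$, applied coordinatewise. By closedness, this means that membership of a vector depends only on its *order type*, that is, on the weak order of its coordinates. Ordinal families are polyhedral.

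An operation *preserves* a relation if, applied coordinatewise to vectors of the relation, it always returns a vector of the relation. The *Schaefer operations* on $\{0,1\}$ are $\wedge$, $\vee$, the ternary majority, and $x\oplus y\oplus z$. The *traces* of an ordinal cone $R$ of arity $d$ are the Boolean relations
$$R^\lambda=\{\mathbf b\in\{0,1\}^d:\ 2\lambda+\mathbf b\in R\},\qquad\lambda\in\mathbb Z^d .$$
A trace depends only on the order type of $\lambda$. We say that $\Gamma$ is *locally Schaefer* if it is ordinal and a single Schaefer operation preserves all traces of all its members.

**THEOREM 1.** *Every finite family $\Gamma$ of local cones of arity at most $k$ falls into exactly one of the following cases.*

(i) *$\Gamma$ is convex, join-closed, or meet-closed. If $\Gamma$ is also polyhedral, then $(P_\Gamma)$ can be solved exactly: in polynomial time when $\Gamma$ is convex or ordinal, and otherwise by solving one simple stochastic game of polynomial size.*

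(ii) *$\Gamma$ is locally Schaefer and is not as in* (i). *Then $(P_\Gamma)$ has a polynomial $(k+3)$-approximation algorithm and is NP-hard within some factor $c>1$.*

(iii) *$\Gamma$ is neither as in* (i) *nor as in* (ii). *Then $(P_\Gamma)$ is NP-hard within every constant factor. Moreover, for some $\gamma=\gamma(\Gamma)>0$ it has no polynomial $n^\gamma$-approximation algorithm, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $\Gamma$ is ordinal, it is NP-hard within $n^\gamma$.*

The second theorem shows that, once order constraints are allowed, the tractability of nonconvex families is peculiar to the $l_\infty$-norm.

**THEOREM 2.** *Let $1\le p<\infty$, and let $\Gamma$ contain the cone $\{x_1\le x_2\}$ and some nonconvex local cone. Then the analogue of $(P_\Gamma)$ for the $l_p$-norm is NP-hard within some factor $c>1$.*

Case (i) combines known ideas and is included to complete the picture. For the connection between join-closed sets and games, see Bodirsky and Mamino (2018) and Allamigeon, Gaubert, and Skomra (2019). Simple stochastic games lie in $\mathrm{NP}\cap\mathrm{coNP}$ (Condon, 1992), and a quasipolynomial algorithm has recently been announced (Soleymani and Farina, 2026).

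*Proof of Theorem* 1(i). The convex polyhedral case is a linear program. By symmetry, assume that $\Gamma$ is join-closed. By Corollary 1 of Chepoi and Fichet (2000), recalled above, it suffices to compute $\mathbf u_*$. Rescale so that $\mathbf u\in[0,1]^n$.

Let $F^R(\mathbf y)$ be the subdominant of $\mathbf y$ in $R\in\Gamma$. The map $F^R$ is monotone and commutes with the maps $\mathbf y\mapsto\alpha\mathbf y+\beta\mathbf 1$, $\alpha\ge0$. Also, $\mathbf y\in R$ if and only if $\mathbf y\le F^R(\mathbf y)$. Hence $\mathbf u_*$ is the greatest $\mathbf x\in[0,1]^n$ satisfying $\mathbf x\le\mathbf u$ and
$$x_{v_i}\le F^R_i(x_{v_1},\dots,x_{v_d})\qquad\text{for every constraint and every } i .$$
Each $F_i^R$ is continuous and piecewise linear, and its pieces are rational convex combinations of the arguments. Such a function is a maximum of minima of its pieces (Ovchinnikov, 2002). So $\mathbf 1-\mathbf u_*$ is the least fixed point in $[0,1]^n$ of an operator built from maxima, minima, convex combinations, and constants. This is the value vector of the corresponding simple stochastic game.

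If $R$ is ordinal, every coordinate of $F^R(\mathbf y)$ is a coordinate of $\mathbf y$, because rounding up to the next such value keeps a vector in $R$ and below $\mathbf y$. Start with $\mathbf x=\mathbf u$. Whenever a displayed inequality fails, lower its left side to its right side. This maintains $\mathbf x\ge\mathbf u_*$ and reaches $\mathbf u_*$ in at most $n^2$ steps. ∎

Cases (ii) and (iii) follow from Proposition 2 in Section 3 and Propositions 3–5 in Section 4. We first illustrate them.

*Example* 1 (isosceles triples). Let $R$ consist of the triples with at least two equal coordinates. It contains $(0,1,0)$ and $(0,0,2)$, but neither their join nor their midpoint. Since $R=-R$, it is not meet-closed either. Every trace is full, empty, or given by one equation $b_i=b_j$, so $\wedge$ preserves all traces. Thus $\{R\}$ is in case (ii).

*Example* 2 (betweenness). Let $R$ say that $x_2$ lies weakly between $x_1$ and $x_3$. Its trace $R^0=\{0,1\}^3\setminus\{010,101\}$ is preserved by no Schaefer operation. The cone is not convex, so it is in case (iii).

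*Example* 3 (comparison of differences). The cone $|x_1-x_2|\le|x_3-x_4|$ is not ordinal. It contains $(0,1,0,1)$ and $(0,1,1,0)$, but not their join, meet, or midpoint. It is in case (iii). So is the cone $x_1+x_2\le\max\{x_3+x_4,x_5+x_6\}$ of the 4-point condition. The factor 3 for tree metrics therefore depends on how these inequalities are arranged.

## 3. NONORDINAL CONES

In this section $\Gamma$ is not ordinal. We construct a model whose coordinates are indexed by points of $\mathbb R^3$, and in which every reasonably good fit singles out one of the three coordinate functions. Such indexing is standard in the algebraic theory of constraint satisfaction (see Barto *et al.*, 2021). The main work is to control solutions that have no monotonicity or continuity, using a model whose size is polynomial in the permitted error.

A function $f$ on a set $Y\subseteq\mathbb R^3$ is *compatible* if, for all $R\in\Gamma$ and $z^1,\dots,z^d\in Y$,
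$$(z^1_l,\dots,z^d_l)\in R\ \text{ for } l=1,2,3\quad\Longrightarrow\quad(f(z^1),\dots,f(z^d))\in R .$$
For finite $Y$, the compatible functions form a $\Gamma$-model, which contains the three projections $z\mapsto z_l$. Let $e_1,e_2,e_3$ be the unit vectors. Define the *spread* $\operatorname{sp}(z)=\max_lz_l-\min_lz_l$, and put $\Omega=\{z:\operatorname{sp}(z)<2\}$.

Some order type meets both a cone of $\Gamma$ and its complement. Identify the coordinates that are tied in this type. We obtain a local cone $R_0\subseteq\mathbb R^d$, which compatible functions also respect, and an open order type $W$ meeting both $R_0$ and its complement. As $W$ is connected, it contains a boundary point of $R_0$. Choose $\mathbf x^\circ\notin R_0$ so close to this point that a Euclidean nearest point $\mathbf r$ of $R_0$ to $\mathbf x^\circ$ lies in $W$. Then the $r_i$ are distinct, and $\mathbf a=\mathbf r-\mathbf x^\circ\ne0$ satisfies
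$$\mathbf a\cdot(\mathbf x-\mathbf r)\ge-\tfrac12\|\mathbf x-\mathbf r\|_2^2\qquad\text{for all }\mathbf x\in R_0. \tag{1}$$
Taking $\mathbf x=\mathbf r+t\mathbf 1$ and $\mathbf x=(1+t)\mathbf r$ with small $t$ of either sign gives $\sum a_i=\sum a_ir_i=0$. By the Vandermonde determinant, there is a least $m\ge2$ with $\mu:=\sum a_ir_i^m\ne0$.

We consider functions $\psi$ on an open interval $J$ such that
$$\sum_i a_i\,\psi(\beta+\alpha r_i)\ge0\qquad\text{whenever }\alpha>0\text{ and all }\beta+\alpha r_i\in J. \tag{2}$$
Inequalities of this kind were studied by Kemperman (1969). Our functions need not be measurable, so we prove the facts we use.

**LEMMA 1.** *Let $\psi:J\to[-1,1]$ satisfy* (2).

(i) *If $m=2$, then $\mu\psi$ is convex. If $m\ge3$, then $\psi$ is continuously differentiable.*

(ii) *If $J=\mathbb R$, then $\psi$ is constant.*

(iii) *If $J\supseteq[-2\rho,2\rho]$, then $\psi$ is Lipschitz on $[-\rho,\rho]$, with a constant depending only on $\rho$ and $m$.*

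*Proof.* We use an invariant integral in the manner of Banach (1923). Every abelian group has an invariant mean on its bounded functions. For bounded $\varphi:\mathbb R\to\mathbb R$ of bounded support, let $I_0(\varphi)$ be the mean of $\sum_{j\in\mathbb Z}\varphi(\cdot+j)$ over $\mathbb R/\mathbb Z$. Let $I(\varphi)$ be the mean of $\lambda\mapsto|\lambda|\,I_0(\varphi(\lambda\,\cdot))$ over the multiplicative group of nonzero reals. Then $I$ is positive and linear, agrees with the ordinary integral on continuous functions, and satisfies $I(\varphi(\lambda\cdot+t))=I(\varphi)/|\lambda|$.

For continuous $\chi$ with compact support in $J$ we have $|I(\psi\chi)|\le\int|\chi|$. Hence there is $\tilde\psi\in L^\infty(J)$ with $I(\psi\chi)=\int\tilde\psi\chi$ for all such $\chi$. Take $\chi\ge0$ smooth and $\alpha$ small. Multiplying (2) by $\chi(\beta)$ and applying $I$ gives
$$\int\tilde\psi(t)\sum_ia_i\chi(t-\alpha r_i)\,dt\ge0 .$$
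Divide by $\alpha^m$ and let $\alpha\to0$. We find that $\mu\tilde\psi^{(m)}\ge0$ as a distribution. Thus $\mu\tilde\psi^{(m-1)}$ is a nondecreasing function, and we may take $\tilde\psi$ continuous.

Now fix $s\in J$ and an index $i$, and put $\beta=s-\alpha r_i$ in (2). Multiply by a continuous probability density $\chi(\alpha)$ supported in a short interval $(0,\tau)$, and apply $I$ in the variable $\alpha$:
$$a_i\psi(s)+\sum_{j\ne i}a_j\int\tilde\psi\big(s+\alpha(r_j-r_i)\big)\chi(\alpha)\,d\alpha\ge0 .$$
As $\tau\to0$, this becomes $a_i(\psi(s)-\tilde\psi(s))\ge0$. The $a_i$ take both signs, so $\psi=\tilde\psi$. This proves (i).

If $J=\mathbb R$ and the monotone function $\psi^{(m-1)}$ is not zero, then it stays away from zero on a half-line, and $\psi$ is unbounded. So $\psi$ is a bounded polynomial, which proves (ii).

For (iii), take the difference quotients of $\psi$ of order $m-1$ with equally spaced nodes spanning $[-2\rho,-\rho]$ and $[\rho,2\rho]$. They are bounded in terms of $\rho$ and $m$, and they are averages of $\psi^{(m-1)}$ over these intervals. By monotonicity they bound $\psi^{(m-1)}$ on $(-\rho,\rho)$. Bounds on $\psi$ and $\psi^{(m-1)}$ give a bound on $\psi'$ by Taylor's formula. ∎

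**LEMMA 2.** *Suppose that $\Gamma$ is not convex. Let $g:\Omega\to[-1,1]$ be invariant under translations along $\mathbf 1$, and suppose that every function $s\mapsto g(z+sw)$ satisfies* (2). *Let $\kappa\ge0$, and suppose that $h(z)=\kappa z_1+g(z)$ is compatible. Then one of the following holds:*

(i) *$h(z)=\kappa z_l+c$ for some $l$ and $c$;*

(ii) *$h$ is a maximum of such functions, and $\Gamma$ is join-closed;*

(iii) *$h$ is a minimum of such functions, and $\Gamma$ is meet-closed.*

*Proof.* By Lemma 1(iii), $h$ is locally Lipschitz, hence differentiable almost everywhere.

Suppose that $h$ has one-sided derivatives $h'(z;w)$ at $z$ in all directions $w$. We claim that the ternary operation $h'(z;\cdot)$ preserves every $R\in\Gamma$. Indeed, given $\mathbf x^1,\mathbf x^2,\mathbf x^3\in R$, apply $h$ coordinatewise to the vectors $z_l\mathbf 1+t\mathbf x^l\in R$. Then subtract $h(z)\mathbf 1$, divide by $t$, and let $t\downarrow0$.

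In particular, every gradient $(p_1,p_2,p_3)$ of $h$ satisfies $p_1R+p_2R+p_3R\subseteq R$. As $0\in R$, we get $p_lR=R$ whenever $p_l\ne0$. If two of the $p_l$ were nonzero, then $R+R\subseteq R$ for all $R\in\Gamma$, and $\Gamma$ would be convex. Since $p_1+p_2+p_3=\kappa$, every gradient is one of $\kappa e_1,\kappa e_2,\kappa e_3$. If $\kappa=0$, then $h$ is constant. So let $\kappa>0$.

Next, $h$ is convex or concave. For $m=2$ this is Lemma 1(i). For $m\ge3$, fix a direction $w$. Along almost every line of that direction, the derivative of $h$ lies almost everywhere in $\{\kappa w_1,\kappa w_2,\kappa w_3\}$. It is continuous by Lemma 1(i), hence constant. By continuity $h$ is affine along all lines, so it is affine.

If $h$ is convex, it is the supremum of its tangent planes at points of differentiability. Thus $h(z)=\max_{l\in L}(\kappa z_l+c_l)$ for some $L\subseteq\{1,2,3\}$. Unless (i) holds, connectedness of $\Omega$ gives a point $z$ at which at least two terms attain the maximum. There $h'(z;w)$ is $\kappa$ times the maximum of at least two coordinates of $w$. So $\Gamma$ is join-closed. The concave case is symmetric. ∎

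The next statement is a finite form of Lemma 2. Its essential feature is that $N$ depends neither on the permitted error $C$ nor on the point $y$.

**PROPOSITION 1.** *Suppose that $\Gamma$ is not ordinal, convex, join-closed, or meet-closed. There is an integer $N$ with the following property. Let $C\ge1$, let $\operatorname{sp}(y)\le1$, and put $T=\{0,e_1,e_2,e_3,y\}$. Then there is a set $Y=Y(y,C)$ with*
$$T\subseteq Y\subseteq\Omega,\qquad|Y|\le N+5,\qquad\|z\|\le N(C+\|y\|)\ \text{ for } z\in Y, \tag{3}$$
*such that every compatible $f$ on $Y$ with $|f(z)-z_1|\le C$ for all $z\in Y$ satisfies, for some $l$,*
$$|f(z)-f(0)-z_l|\le C/16\qquad\text{for all }z\in T. \tag{4}$$

*Proof.* Suppose not. Then for each $N\ge1$ there are $C_N$ and $y^N$ such that every set obeying (3) carries a compatible function, within $C_N$ of $z_1$, for which (4) fails for every $l$.

Let $E$ be the vector space of sequences $z=(z^N)$ in $\mathbb R^3$ that have bounded spread and satisfy $\|z^N\|=o\big(N(C_N+\|y^N\|)\big)$. It contains the constant sequences and the sequence $(y^N)$. Choose an ultrafilter on the set of nonempty finite subsets $A$ of $E$ which contains $\{A:z\in A\}$ for each $z\in E$. Below we put $N=|A|$, and limits and the words "almost all" refer to this ultrafilter. In particular $N\to\infty$.

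For $z\in E$, let $[z]$ be the limit of the classes of $z^N$ in $\mathbb R^3/\mathbb R\mathbf 1$. Put $E_0=\{z\in E:\operatorname{sp}[z]<2\}$ and $\kappa=\lim1/C_N$.

Let $Y_A$ consist of $0,e_1,e_2,e_3,y^N$ and of those points $z^N$, $z\in A$, that lie in $\Omega$ and obey the norm bound in (3). Choose a function $f_A$ on $Y_A$ as in the first paragraph. For $z\in E_0$, the number
$$g_A(z)=\frac{f_A(z^N)-z_1^N}{C_N}\in[-1,1]$$
is defined for almost all $A$. Let $g(z)$ be its limit.

We show that, for $z\in E_0$ and $w\in E$, the function $\psi(s)=g(z+sw)$ satisfies (2) on the open interval $J=\{s:z+sw\in E_0\}$. Suppose first that $w$ is *steep*, meaning that $\min_lw_l^N/C_N\to\infty$. Let $s_i=\beta+\alpha r_i\in J$ with $\alpha>0$. For each $l$ and almost all $A$, the vector $(z_l^N+s_iw_l^N)_i$ is an increasing affine image of $\mathbf r$, so it lies in $R_0$. Hence $(f_A(z^N+s_iw^N))_i\in R_0$. Subtract $(z_1^N+\beta w_1^N)\mathbf 1$ and divide by $\alpha w_1^N$ to obtain
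$$\mathbf r+\theta\,\big(g_A(z+s_iw)\big)_i\in R_0,\qquad\text{where }\theta=\frac{C_N}{\alpha w_1^N}\to0 .$$
By (1), $\sum a_ig_A(z+s_iw)\ge-\theta d/2$. In the limit this is (2).

For arbitrary $w\in E$, put $t^N=(\|w^N\|+\sqrt N\,C_N)\mathbf 1$. Both $t$ and $w+t$ are steep members of $E$. Lines of direction $t$ do not leave $E_0$, so $g$ is constant on them by Lemma 1(ii). Hence $g(z+sw)=g(z+s(w+t))$, and (2) holds for $w$ too.

If $[w]=0$, then again $J=\mathbb R$ and $\psi$ is constant. Thus $g(z)$ depends only on $[z]$. Restricted to constant sequences, $g$ is therefore a function on $\Omega$ as in Lemma 2. The function $h(z)=\kappa z_1+g(z)=\lim f_A(z)/C_N$ is compatible, because the cones are closed. Lemma 2 gives an index $l$ with $g(z)-g(0)=\kappa(z_l-z_1)$ on $\Omega$. Since $g$ depends only on the class, for every $z\in E_0$ we obtain
$$\lim\frac{f_A(z^N)-f_A(0)-z_l^N}{C_N}=g(z)-g(0)-\kappa\lim\,(z_l^N-z_1^N)=0 .$$
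Apply this to $e_1,e_2,e_3$ and $(y^N)$. Then $f_A$ satisfies (4) for almost all $A$, a contradiction. ∎

*Remark.* Up to the use of Lemma 2, the proof needs only that the $f_A$ are compatible and within $C_N$ of $z_1$. We may therefore take them all to be restrictions of one function. It follows that if $\Gamma$ is neither ordinal nor convex, then every compatible $f$ on $\Omega$ with $f(z)-z_1$ bounded has one of the three forms of Lemma 2, with $\kappa=1$.

We now iterate Proposition 1. Each round doubles the error of the projections and quadruples the error that can be tolerated.

**PROPOSITION 2.** *Under the hypotheses of Proposition* 1, *$(P_\Gamma)$ is NP-hard within every constant factor. For some $\gamma>0$ it has no polynomial $n^\gamma$-approximation algorithm, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Put $Y_0=Y(0,4)$ and
$$Y_{j+1}=\bigcup_{y\in Y_j}\sigma\,Y\big(y/\sigma,\ 4^{j+2}/\sigma\big),\qquad\text{where }\sigma=2^{j+1}.$$
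By induction, the points of $Y_j$ have spread less than $2^{j+1}$, so the definition makes sense. We have $Y_j\subseteq Y_{j+1}$. By (3), the size of $Y_j$ and the norms of its points are $2^{O(j+1)}$.

We claim that if $f$ is compatible on $Y_j$, and $|f(z)-z_1-c|\le4^{j+1}$ on $Y_j$ for some constant $c$, then for some $l$
$$\big\|\big(f(e_i)-f(0)\big)_{i=1,2,3}-e_l\big\|\le\tfrac14 . \tag{5}$$
For $j=0$ this follows from (4). Suppose that $f$ satisfies the hypothesis on $Y_{j+1}$, and let $y\in Y_j$. Proposition 1, applied to $z\mapsto(f(\sigma z)-c)/\sigma$, gives $|f(y)-f(0)-y_l|\le4^j$ for some $l$. Hence
$$|f(y)-y_1-f(0)|\le4^j+2^{j+1}\le4^{j+1}.$$
So $f$ satisfies the hypothesis on $Y_j$ with $c=f(0)$, and the claim follows by induction.

For $z\in Y_j$, let $u_z$ be an integer nearest to $\frac12(\max_lz_l+\min_lz_l)$, choosing $u_0=u_{e_i}=0$. Then $|u_z-z_l|\le2^{j+1}$ for all $l$.

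We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). For each clause, take a copy of the model of compatible functions on $Y_j$, with the data $u_z$. All copies share the coordinate $x_0$ indexed by $0$. In the copy for the clause $(v_1,v_2,v_3)$, the coordinate indexed by $e_i$ is a shared coordinate $x_{v_i}$. All other coordinates are private to their copy.

If the formula is satisfiable, use in each copy the projection that corresponds to the true variable of the clause. These choices agree on shared coordinates, and the error is at most $2^{j+1}$.

Conversely, let $\mathbf x\in K$ have error at most $2^{2j+1}$. In each copy it is within $2^{2j+1}+2^{j+1}\le4^{j+1}$ of $z_1$, so (5) holds. Declare $v$ true when $x_v-x_0>\frac12$. Then exactly one variable of every clause is true.

For fixed $j$, this proves NP-hardness within $2^j$. For a formula with $q\ge2$ clauses, take $j=\lceil\log_2q\rceil$. Then $n=q^{O(1)}$ and the gap is at least $q\ge n^\gamma$. The constraints and the integer data on $Y_j$ have a description of polynomial length that depends only on $q$. With this description as advice, an $n^\gamma$-approximation algorithm would decide satisfiability. ∎

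## 4. ORDINAL CONES

In this section $\Gamma$ is ordinal. A *Siggers operation* is an operation $s$ of four arguments with $s(a,r,e,a)=s(r,a,r,e)$ for all $a,r,e$. On a set with at least two elements it is not a projection. We use four known results.

(A) Systems of Boolean constraints from a finite family preserved by one Schaefer operation, with some variables fixed, can be solved in polynomial time (Schaefer, 1978).

(B) If a finite family of relations on a finite set includes all singletons and is preserved by no Siggers operation, then solvability of systems of constraints from this family is NP-complete (Bulatov, Jeavons, and Krokhin, 2005; Siggers, 2010; Kearnes, Marković, and McKenzie, 2014).

(C) An idempotent Boolean operation that is not a projection generates a Schaefer operation by composition (Post, 1941).

(D) A relation preserved by a majority operation is the intersection of the constraints given by its projections on pairs of coordinates (Baker and Pixley, 1975).

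The algorithm for case (ii) places thresholds so far apart that each coordinate is in doubt about at most one of them.

**PROPOSITION 3.** *If $\Gamma$ is locally Schaefer, then $(P_\Gamma)$ has a polynomial $(k+3)$-approximation algorithm.*

*Proof.* If $\mathbf u\in K$, return $\mathbf u$. Otherwise $\varepsilon=\delta(\mathbf u,K)>0$ is one of the numbers $\frac12|u_v-u_w|$. For if it were not, a slight decrease of $\varepsilon$ would not change the order type of the numbers $u_v\pm\varepsilon$, and an increasing bijection of $\mathbb R$ would turn an optimal vector into a better one. We run the following procedure for each positive candidate $\varepsilon$ and keep the best output.

Put $L=(2k+3)\varepsilon$. Call $v$ *free* if $|u_v-jL|\le\varepsilon$ for some integer $j$. For free $v$, introduce a Boolean unknown $b_v$ and put $y_v=(j+b_v-\frac12)L$. For other $v$, let $y_v$ be the midpoint of the interval $(jL,(j+1)L)$ containing $u_v$. For all values of the unknowns,
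$$\|\mathbf y-\mathbf u\|\le L/2+\varepsilon\le(k+3)\varepsilon .$$

Consider a constraint $(x_{v_1},\dots,x_{v_d})\in R$. Each interval $(jL+\varepsilon,(j+1)L-\varepsilon)$ has length $(2k+1)\varepsilon$. So it contains a point $c_j$ at distance greater than $\varepsilon$ from all of $u_{v_1},\dots,u_{v_d}$. These points depend on the constraint, and only those next to the $u_{v_i}$ need to be computed. Define $\lambda_i$ by $c_{\lambda_i-1}<u_{v_i}<c_{\lambda_i}$. If $v_i$ is free, then $|u_{v_i}-\lambda_iL|\le\varepsilon$, and we put $b_i'=b_{v_i}$. Otherwise let $b_i'$ be the constant $1$ if $u_{v_i}>\lambda_iL$, and $0$ if not. Impose the Boolean constraint $\mathbf b'\in R^\lambda$. Solve the resulting system by (A), and output $\mathbf y$ if it is solvable.

We have $y_{v_i}=(\lambda_i+b_i'-\frac12)L$, which is a nondecreasing function of $2\lambda_i+b_i'$. Hence every output lies in $K$.

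Finally, suppose that $\mathbf x\in K$ has error at most $\varepsilon$. For free $v$, let $b_v=1$ exactly when $x_v>jL$. For a given constraint, consider the nondecreasing function equal to $2j$ on $(c_{j-1},jL]$ and to $2j+1$ on $(jL,c_j]$. It sends $(x_{v_1},\dots,x_{v_d})$ to $2\lambda+\mathbf b'$, so $\mathbf b'\in R^\lambda$. Thus the system is solvable when $\varepsilon=\delta(\mathbf u,K)$. ∎

**PROPOSITION 4.** *If $\Gamma$ is ordinal but not locally Schaefer, then $(P_\Gamma)$ is NP-hard within every constant factor, and within $n^\gamma$ for some $\gamma>0$.*

*Proof.* Put $M=2^{16}k$ and $D_j=\{2j,2j+1\}$ for $1\le j\le M$. On $\bigcup D_j$, consider the singletons, the sets $D_j$, and all relations $R\cap(D_{\lambda_1}\times\dots\times D_{\lambda_d})$ with $R\in\Gamma$. Suppose that a Siggers operation preserves them. It induces an idempotent Boolean Siggers operation on each $D_j$. There are $2^{16}$ Boolean operations of four arguments, so $k$ of the induced ones coincide. Their common value preserves every trace, because a trace depends only on the order type of $\lambda$. By (C), $\Gamma$ is then locally Schaefer, contrary to assumption.

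By (B), the following problem is therefore NP-complete. We are given $\Gamma$-constraints on $q$ variables. Each variable has a *sort* $j$, and some have a prescribed value in $D_j$. Is there a solution in which every variable of sort $j$ lies in $D_j$?

Let $C\ge1$ be an integer and put $w=2C+1$. Introduce reference coordinates $z_{j,t}$, for $1\le j\le M$ and $0\le t\le w$, with data $2wj+t$. For every $\tau\in\{0,\dots,w-1\}^M$, take a copy of the given system. In this copy, a variable with prescribed value $2j+b$ is replaced by $z_{j,\tau_j+b}$. Every other variable of sort $j$ becomes a new coordinate with datum $2wj+\tau_j$.

Suppose that the system is solvable. Give the reference coordinates their data. In the copy $\tau$, apply the increasing map $2j+b\mapsto2wj+\tau_j+b$ to a solution. The error is at most $1$.

Conversely, take a vector of the model with error at most $C$. Then $z_{j,w}-z_{j,0}\ge w-2C>0$, so for each $j$ there is $\tau_j$ with $z_{j,\tau_j}<z_{j,\tau_j+1}$. In the copy $\tau$, the values of sort $j$ lie in $[2wj-C,\,2wj+w+C]$, and these intervals are disjoint. Send a number in the $j$th interval to $2j$ if it is at most $z_{j,\tau_j}$, and to $2j+1$ otherwise. This map is nondecreasing, so it yields a solution of the system, with the prescribed values.

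The gap is $C$, and $n\le qw^M+M(w+1)$. Take $C$ constant for the first assertion, and $C=q$ for the second. ∎

*Remark.* For ordinal families a power of $n$ is the right order, since the factor $n$ is always attainable. With $\varepsilon=\delta(\mathbf u,K)$, cut the sorted data at the gaps larger than $2\varepsilon$, and replace each group by its midrange. The result is a nondecreasing image of an optimal vector, and its error is at most $(n-1)\varepsilon$.

It remains to prove the lower bound in case (ii). The use of Ramsey's theorem to make an operation depend only on order types follows Bodirsky and Kára (2010).

**LEMMA 3.** *Suppose that for every $N$ some Siggers operation on $[N]=\{1,\dots,N\}$ preserves all intervals of $[N]$ and all relations $R\cap[N]^d$ with $R\in\Gamma$. Then $\Gamma$ is join-closed or meet-closed.*

*Proof.* Let $s$ be such an operation for a large $N$. Since it preserves intervals, $\min x\le s(x)\le\max x$. By Ramsey's theorem for subsets of size at most five, there is a set $H=\{h_1<\dots<h_{8k+1}\}$ such that, for $x\in H^4$ and $h\in H$, the truth of $s(x)\le h$ depends only on the order type of $(x,h)$.

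Put $S=\{h_2,h_4,\dots,h_{8k}\}$. Let $\rho$ be a nondecreasing function equal to $h_{2i}$ on each interval $(h_{2i-1},h_{2i+1}]$. For $x\in S^4$, each gap between consecutive values of $x$ contains some $h_{2i+1}$, and $s(x)$ compares in the same way with all elements of $H$ in that gap. Hence $\rho(s(x))$ is one of the values of $x$, and which one depends only on the order type of $x$.

Extend this rule to an operation $\bar s$ on $\mathbb R$. It is an idempotent Siggers operation that commutes with increasing bijections. It preserves $\Gamma$, because any four vectors of a cone can be moved into $S$ by one increasing bijection. By (C), $\bar s$ generates an operation $t$ whose restriction to $\{0,1\}$ is a Schaefer operation. This $t$ also preserves $\Gamma$ and commutes with increasing bijections.

If the restriction is $\vee$ or $\wedge$, then $t$ is $\max$ or $\min$, and we are done. If it is the majority, then $t$ is a majority operation on $\mathbb R$. A projection of a local cone on two coordinates is $\mathbb R^2$ or one of the relations $\le$, $\ge$, $=$. By (D), $\Gamma$ is join-closed.

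In the last case, $t(x,y,y)=t(y,y,x)=x$ for all real $x,y$. We show that each $R\in\Gamma$ is defined by equations $x_i=x_j$, possibly none, and so is join-closed. Otherwise, let $Q\subseteq\mathbb R^d$ be a coordinate projection of $R$ of least arity that is not so defined. By minimality, no equation $x_i=x_j$ with $i\ne j$ holds throughout $Q$. So all proper projections of $Q$ are whole spaces.

Some two vectors of $Q$ differ in exactly one coordinate. For $d=2$ this holds because $Q$ is a half-plane. For $d\ge3$, take a vector of $Q$ whose first $d-1$ coordinates are distinct. One of its values occurs only once, and can be moved slightly.

Write the two vectors as $(a,\mathbf w)$ and $(a',\mathbf w)$. By invariance, every pair of distinct reals $a,a'$ occurs in this way for some $\mathbf w$. If $(a,\mathbf w')\in Q$, then
$$(a',\mathbf w')=t\big((a',\mathbf w),(a,\mathbf w),(a,\mathbf w')\big)\in Q .$$
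Since the projection of $Q$ on the other coordinates is a whole space, $Q=\mathbb R^d$. This is a contradiction. ∎

**PROPOSITION 5.** *If $\Gamma$ is ordinal and is neither join-closed nor meet-closed, then $(P_\Gamma)$ is NP-hard within some factor $c>1$.*

*Proof.* By Lemma 3 and (B), for some $N$ it is NP-complete to decide whether a $\Gamma$-model has an integer point with each $x_v$ in a given interval $[l_v,h_v]$ of $[N]$. We must express the intervals by data.

Take $R\in\Gamma$ with $R\ne\mathbb R^d$. There are an integer vector $\mathbf r\in R$ and indices $i\ne j$ such that $r_i=r_j=0$ and
$$\mathbf x\in R,\quad\|\mathbf x-\mathbf r\|<\tfrac12\quad\Longrightarrow\quad x_i\le x_j .$$
Indeed, if $R$ contains a vector with distinct coordinates, then there are two adjacent open order types of which exactly one lies in $R$. Take $\mathbf r$ on their common wall, with no further ties. Otherwise take $\mathbf r\in R$ with as many distinct values as possible. It has a tie, and the nearby vectors of $R$ have the same ties.

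To *link* $x$ to $x'$, impose $R$ with $x$ in position $i$, with $x'$ in position $j$, and with a new coordinate of datum $8Nr_t$ in each other position $t$. If $x$, $x'$, and the errors of the new coordinates are all less than $4N$ in absolute value, then the link forces $x\le x'$. If $x=x'\in[1,N]$, it can be satisfied with error at most $N$: give the value $x$ to the new coordinates with $r_t=0$, and give the others their data.

Now give each $x_v$ the datum $0$. Add coordinates $x_v^-$ and $x_v^+$ with data $l_v+N$ and $h_v-N$. Link $x_v^-$ to $x_v$, and link $x_v$ to $x_v^+$. An integer point as required extends, with $x_v^\pm=x_v$, to a vector of error at most $N$. Conversely, error at most $N+\frac13$ forces
$$l_v-\tfrac13\le x_v^-\le x_v\le x_v^+\le h_v+\tfrac13 .$$
Rounding to the nearest integer is nondecreasing, so it gives a point as required. Thus $c=1+\frac1{3N}$ works. ∎

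This completes the proof of Theorem 1. The best constant in case (ii) remains undetermined.

## 5. OTHER NORMS

*Proof of Theorem* 2. Call $\sum|x_v-u_v|^p$ the *cost* of $\mathbf x$. Order constraints express equations, so by making copies we can give a coordinate any polynomially bounded integer weight. To impose an interval $[l,h]$ on $x$, require $x^-\le x\le x^+$, where $x^-$ and $x^+$ have data $l$ and $h$ and a large weight $W'$. This costs nothing if $x\in[l,h]$. It costs at least $W'\eta^p$ if $x$ misses the interval by more than $\eta$.

Suppose that $\Gamma$ is neither join-closed nor meet-closed. The proofs of Propositions 2 and 5 give constants $\varepsilon<\varepsilon'$ for which it is NP-hard to distinguish $\delta(\mathbf u,K)\le\varepsilon$ from $\delta(\mathbf u,K)>\varepsilon'$. Impose the intervals $[u_v-\varepsilon,u_v+\varepsilon]$. The optimal cost is at most $n\varepsilon^p$ in the first case and at least $W'(\varepsilon'-\varepsilon)^p$ in the second. A large $W'$ proves the assertion.

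By symmetry we may now assume that $\Gamma$ is join-closed. It is not meet-closed, for otherwise the median would preserve it, and it would be convex by (D). Fix $0<\eta<\frac12$. We construct a finite system with intervals and two terminals $x,y$ that has two properties:

(a) it is solvable when $(x,y)$ is $(1,0)$, $(0,1)$, or $(1,1)$;

(b) if its intervals are respected up to $\eta$, then $\max\{x,y\}\ge1-2\eta$.

First suppose that $\Gamma$ is not ordinal. By the remark after Proposition 1, every compatible $f$ on $\Omega$ with $|f(z)-z_1|\le4$ has the form $\max_{l\in L}(z_l+c_l)$. So it satisfies $\max_lf(e_l)=f(0)+1$. By compactness of $\prod_{z\in\Omega}[z_1-4,z_1+4]$, there is a finite $Y\subseteq\Omega$, containing $0,e_1,e_2,e_3$, on which compatibility and the same bound force $\max_lf(e_l)>f(0)+1-\eta$. Take the model of compatible functions on $Y$. Impose the intervals $[u_z-2,u_z+2]$, with $u_z$ as in Proposition 2, and the interval $[0,0]$ on $f(0)$. Add the constraints $f(e_1)\le x$, $f(e_2)\le y$, and $f(e_3)\le y$. Then (b) holds, and the first two projections give (a).

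Now suppose that $\Gamma$ is ordinal. A vector $\mathbf r$ lies in a join-closed ordinal cone if and only if the indicator vectors of all the sets $\{i:r_i\ge t\}$ do, since $\mathbf r$ is a join of nondecreasing images of these. Taking such indicator vectors commutes with meets. Hence some $R\in\Gamma$ contains Boolean vectors $\mathbf b,\mathbf b'$ with $\mathbf b\wedge\mathbf b'\notin R$. By join-closedness, there is an index $i$ with $b_i=b_i'=1$ at which all Boolean vectors of $R$ below $\mathbf b\wedge\mathbf b'$ vanish.

Take an unknown vector $\mathbf r\in R$, with the intervals $r_i\in[1,1]$ and $r_j\in[0,b_j\vee b_j']$ for $j\ne i$. Require $r_j\le x$ when $b_j>b_j'$, and $r_j\le y$ when $b_j'>b_j$. The choices $\mathbf r=\mathbf b$ and $\mathbf r=\mathbf b'$ give (a). If (b) failed, the indicator vector of $\{j:r_j\ge r_i\}$ would lie in $R$ and below $\mathbf b\wedge\mathbf b'$, contrary to the choice of $i$.

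Finally, take a graph with $q\ge1$ edges and vertex cover number $\tau$. Give each vertex a coordinate with datum $0$ and weight $W$. Put a copy of the system on each edge, with the two endpoints as terminals. Its inner coordinates receive datum $0$ and weight $1$. For a sufficiently large polynomial $W'$, properties (a) and (b) show that the optimal cost lies between $(1-2\eta)^pW\tau$ and $W\tau+O_\eta(q)$. Vertex cover is NP-hard within every factor less than $7/6$ (Håstad, 2001). Taking $\eta$ small and $W$ a large multiple of $q$ completes the proof. ∎
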